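\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pall}{\mathcal{P}_{\mathrm{all}}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Estimation of block sparsity when the blocks are not known\\ at measurement time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable random projections estimate the soft block sparsity $k_\alpha(\x)$ of a signal $\x\in\R^N$ from a number of measurements that is independent of $N$. The matrix, however, has to be built from the partition into blocks. We determine the cost of the problem when the partition is supplied only after the measurements have been taken. For arbitrary partitions, estimating $k_\alpha(\x)$ within a factor $1+\epsilon\le 2$ takes $\Theta(N\min\{1,\ln(2/\epsilon)/\ln N\})$ linear measurements. For blocks of $d$ arbitrary coordinates, with $d$ and $\epsilon$ fixed, estimating the mixed $\ell_2/\ell_\alpha$ norm takes $N^{1-1/t+o(1)}$ measurements, outside finitely many critical accuracies. The integer $t$ is characterized exactly by an approximation problem, and is of order $\min\{d,\sqrt{d\ln(2/\epsilon)}\}$. For consecutive blocks whose lengths differ by a factor of at most $\Lambda$, the cost is $\Lambda^{1-\alpha/2}$ up to logarithmic factors. The lower bounds hold for all random matrices and for exact real-valued measurements.
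\end{abstract}

\section{Introduction}

In compressive sensing (CS), a signal $\x\in\R^N$ is observed through
\begin{align}
\mathbf{y}=A\x,\qquad A\in\R^{m\times N}. \label{model}
\end{align}
The number of rows needed for recovery is governed by the sparsity of $\x$, which is seldom known. Lopes \cite{l1,l2} showed that a soft version of the sparsity can itself be estimated from very few rows, by means of the stable projections of Indyk \cite{indyk}.

When the large entries of $\x$ come in groups, the relevant quantity is the number of active groups \cite{em}. Zhou and Yu \cite{zy} measured it by $k_\alpha(\x)=(\nm{\x}_{2,\alpha}/\nm{\x}_{2,1})^{\alpha/(1-\alpha)}$. They estimated it with relative error of order $m^{-1/2}$, whatever the dimension. Each row of their matrix contains one isotropic stable vector for each block, so the partition must be fixed before anything is measured. Other sketches for mixed norms \cite{gbd,jw,pw} have the same requirement. This paper asks what happens without it.

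\subsection{Motivations}

A Gaussian matrix can be used for recovery under any block structure chosen afterwards. There are three reasons to want the same freedom for estimation.
\begin{enumerate}[(a)]
\item The lengths and boundaries of the clusters are often as uncertain as their number. Recovery with an unknown partition is an active subject \cite{kk,fur}.
\item The coordinates may have several competing groupings, such as genes grouped by pathways, and new groupings may be proposed after the data have been collected.
\item The sparsity is estimated in order to decide which model to use for recovery. A design that presupposes one model cannot compare it with the others.
\end{enumerate}
It is not clear in advance that anything short of measuring the whole signal can work. Estimating the norm of $\x$ on a subset revealed afterwards requires a sketch of linear size \cite{bky}.

\subsection{Contributions}

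We determine the number of measurements for three families of partitions. For the measure $k_2$ and a factor $1+\epsilon\le2$ the results are as follows, with $\epsilon$ and $d$ fixed in the two middle rows.
\begin{center}
\begin{tabular}{lll}
\hline
Known when measuring & Measurements & \\ \hline
the partition & $O(\epsilon^{-2})$ & \cite{zy}\\
blocks are consecutive, length ratio $\le\Lambda$ & $\sqrt{\Lambda}$, up to powers of $\ln N$ & Theorem 3\\
blocks have $d$ elements & $N^{1-1/t+o(1)}$ & Theorem 2\\
nothing & $\Theta(N\min\{1,\ln(2/\epsilon)/\ln N\})$ & Theorem 1\\ \hline
\end{tabular}
\end{center}
The last row is the main result. At any fixed accuracy, one random matrix with $o(N)$ rows serves for any given signal and partition. Most of its rows simply read off random coordinates, and no linear measurement scheme does better by more than a constant factor.

We are not aware of earlier bounds for these problems. The closest work concerns sketches in which a subset \cite{bky} or a function of the individual entries \cite{wang} is chosen afterwards. Exponents $1-1/t$ are familiar from the hidden matching and hypermatching problems \cite{gkkrw,vy}, which were related to polynomial degree in \cite{dm} and used for matrix norms in \cite{lw}. Those lower bounds count bits, whereas a measurement in (\ref{model}) is an exact real number.

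The rate $N/\ln N$ and the method of moment matching come from support size estimation with samples \cite{vv,wy}, and the weights in our estimator are those of Orlitsky, Suresh and Wu \cite{osw}. We also borrow a leverage score argument from \cite{clmmps}, and random rescaling from \cite{ako,andoni}. The main new step is a reduction showing that, on suitable signals, an arbitrary real matrix is no more informative than independent noisy observations of single coordinates.

\subsection{Organization and Notations}

Section 2 defines the problem and an associated approximation problem. Section 3 gives the estimator and the three theorems. Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$. The restriction of $\x$ to a set $B$ is $\x_B$, and $\av_i$ is the $i$-th column of $A$. Unless stated otherwise, $\alpha\in(0,2)$ is fixed, and
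\[
\beta=\alpha/2,\qquad f(\z)=\nm{\z}_2^\alpha,\qquad \psi(\epsilon)=\ln\big(1+\epsilon^{-1/(1-\beta)}\big).
\]
The positive constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha$, unless stated otherwise. The order of positive semidefinite matrices is $\preceq$, and TV is the total variation distance.

\section{Block Sparsity Measures}

\subsection{Definitions}

For a partition $\I$ of $[N]$ and $\x\ne\mathbf 0$, let
\begin{align*}
F_\alpha(\x,\I)=\sum_{B\in\I}\nm{\x_B}_2^\alpha,\qquad
k_\alpha(\x,\I)=\left(\frac{F_\alpha(\x,\I)}{F_1(\x,\I)^\alpha}\right)^{\frac1{1-\alpha}}.
\end{align*}
Thus $F_\alpha=\nm{\x}_{2,\alpha}^\alpha$, and $k_\alpha$ with $\alpha\in(0,2]\setminus\{1\}$ is the measure of \cite{zy}. In particular $k_2=F_1^2/\nm{\x}_2^2$.

\begin{definition}
Let $\mathcal P$ be a family of partitions and let $\Phi$ be $F_\alpha$ or $k_\alpha$. Then $m(\Phi,\mathcal P,\epsilon)$ is the least $m$ for which there are a random matrix $A\in\R^{m\times N}$ and an estimator $\hat\Phi$, computed from $A\x$, $\I$ and the randomness used to draw $A$, such that
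\[
P\big(\Phi(\x,\I)\le\hat\Phi\le(1+\epsilon)\Phi(\x,\I)\big)\ge 2/3\qquad\text{for all }\x\neq\mathbf 0,\ \I\in\mathcal P .
\]
The law of $A$ may not depend on $\x$ or $\I$.
\end{definition}

We consider three families. The family $\Pall$ contains all partitions. For $d\mid N$, the family $\mathcal P_d$ contains those whose blocks all have $d$ elements. The family $\mathcal C_\Lambda$ contains the partitions into intervals in which the longest interval is at most $\Lambda$ times as long as the shortest.

\subsection{Properties}

\begin{enumerate}[(a)]
\item \underline{Splitting}: If $\z$ is cut into $n$ pieces $\z^{(j)}$, then $f(\z)\le\sum_j f(\z^{(j)})\le n^{1-\beta}f(\z)$, by concavity. In particular $F_\alpha(\x,\I)\ge\nm{\x}_2^\alpha$.
\item \underline{Marking}: For $s>0$, mark each index $i$ independently with probability $1-e^{-sz_i^2}$, and let $n_s(\z)$ be the number of marks. Since $P(n_s(\z)=0)=e^{-s\nm{\z}_2^2}$,
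\begin{align}
f(\z)=\int_0^\infty P(n_s(\z)\ge1)\,\nu(ds),\qquad \nu(ds)=\frac{\beta\, s^{-1-\beta}}{\Gamma(1-\beta)}\,ds. \label{mark}
\end{align}
\end{enumerate}

\subsection{Approximation by Functions of Few Coordinates}

\begin{definition}
A function of $d$ variables has \emph{order $t$} if it is a sum of functions that each depend on at most $t$ of the variables. Let $D_t$ be the infimum of all $D$ such that $f\le g\le Df$ on $\R^d$ for some $g$ of order $t$, with $D_0=\infty$. Let $t(d,\epsilon)$ be the least $t$ with $D_t<1+\epsilon$.
\end{definition}

\begin{lemma}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item $D_1=d^{1-\beta}$ and $D_{d-1}>D_d=1$.
\item There is $c_1>0$ such that, if $\epsilon>0$ and $1\le t\le c_1\min\{d,\sqrt{d\psi(\epsilon)}\}$, then no $g$ of order $t$ satisfies $f\le g\le(1+\epsilon)f$ on $\{0,1\}^d$.
\item $t(d,\epsilon)\asymp\min\{d,\sqrt{d\ln(2/\epsilon)}\}$ for $0<\epsilon\le1$.
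\end{enumerate}
\end{lemma}

Two laws on $\R^d$ \emph{agree to order $t$} if they have the same marginal on every set of at most $t$ coordinates. We write $\mu f=\int f\,d\mu$.

\begin{lemma}
Let $Z\subset\R$ be finite. If no $g$ of order $t$ satisfies $f\le g\le Df$ on $Z^d$, then there are mutually singular laws $\mu_0,\mu_1$ on $Z^d$ that agree to order $t$ and satisfy $\mu_1f>D\mu_0f$. If $1\le D<D_t$, the hypothesis holds for some finite $Z$.
\end{lemma}

\section{Block Sparsity Estimation}

\subsection{Estimation Procedure}

By (\ref{mark}), $F_\alpha$ is an integral of expected numbers of blocks that contain a mark. If only a small fraction of the coordinates is observed, such a block may well show no mark. The following weights from \cite{osw} correct for this.

\begin{lemma}
Let $0<q\le1/2$ and $0<\eta<1$, and let $J$ be Poisson with mean $2\ln(1/\eta)$. Put $h(j)=1-(1-1/q)^jP(J\ge j)$. Then $h(0)=0$, $|h|\le1+\eta^{-2/q}$, and $|E\,h(\mathrm{Bin}(n,q))-1|\le\eta$ for every $n\ge1$.
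\end{lemma}

Given $\epsilon$, set
\begin{align}
\eta=\frac{\min\{\epsilon,1\}}{10},\qquad q=\frac{80\ln(1/\eta)}{\beta\ln N},\qquad \rho=\min\Big\{1,\frac{2}{1+\epsilon}\Big\}^{\frac1{1-\beta}}. \label{par}
\end{align}
We take two sets of measurements. The first consists of $G\x$ and $G'\x$, where $G,G'$ are independent matrices with $m_1=\lceil N^{3/4}\rceil$ rows and i.i.d. $N(0,1/m_1)$ entries. The second is $\x_T$, where $T$ contains each index independently with probability $q\rho$.

Once $\I$ is known, compute for each block
\begin{align*}
\hat e_B=\big\langle (G^TG\x)_B,\,(G'^TG'\x)_B\big\rangle,\qquad
\hat f_B=\int_0^\infty E_{\rm marks}\,h\big(n_s(\x_{B\cap T})\big)\,\nu(ds).
\end{align*}
Call $B$ \emph{large} if $\hat e_B\ge N^{-1/10}\nm{G\x}_2^2$, and \emph{small} otherwise. The estimator is
\begin{align}
\hat F_\alpha=\frac1{1-2\eta}\Big(\sum_{B\ \rm large}\hat e_B^{\,\beta}+\frac1\rho\sum_{B\ \rm small}\hat f_B\Big). \label{est}
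\end{align}

\subsection{Arbitrary Partitions}

\begin{theorem}
For each $\alpha\in(0,2)$ there is $c_0>0$ such that, for all large $N$ and all $0<\epsilon\le N^{c_0}$,
\begin{align*}
m(F_\alpha,\Pall,\epsilon)\asymp N\min\Big\{1,\ \frac{\ln\big(1+\epsilon^{-2/(2-\alpha)}\big)}{\ln N}\Big\}.
\end{align*}
For $\epsilon\ge N^{-c_0}$, the estimator (\ref{est}) attains this rate with failure probability $O(N^{-c_0})$. For each $\alpha\in(0,2]\setminus\{1\}$, all large $N$ and all $0<\epsilon\le1$,
\begin{align*}
m(k_\alpha,\Pall,\epsilon)\asymp N\min\Big\{1,\ \frac{\ln(2/\epsilon)}{\ln N}\Big\}.
\end{align*}
\end{theorem}

\noindent
{\bf Remark 1.} By a union bound, the same measurements handle $N^{c_0/2}$ candidate partitions simultaneously. In the other direction, apply the lower bound to the first $s$ coordinates. It shows that order $s/\ln s$ measurements are needed at fixed accuracy even for $s$-sparse signals. This is within logarithmic factors of the cost of recovering them.

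\subsection{Blocks of a Fixed Size}

If only the size of the blocks is known, the exponent of $N$ is a step function of the accuracy.

\begin{theorem}
Fix $\alpha\in(0,2)$, $d\ge2$, $1\le t\le d$ and $\epsilon$ with $D_t<1+\epsilon<D_{t-1}$. Then, as $N\to\infty$ through multiples of $d$,
\[
m(F_\alpha,\mathcal P_d,\epsilon)=N^{1-1/t+o(1)}.
\]
\end{theorem}

\noindent
{\bf Remark 2.} This covers every $\epsilon>0$ except at most $d-1$ values, and $t=t(d,\epsilon)$. By Lemma 1, the exponent is $1-1/d$ for all small $\epsilon$, and it is $1-\Theta(d^{-1/2})$ for fixed $\epsilon\le 1$ and large $d$.

\subsection{Consecutive Blocks}

\begin{theorem}
Let $\alpha\in(0,2)$, $N\ge2$ and $0<\epsilon\le1$, and let $1\le\Lambda\le N$ be an integer. Then
\[
c\,\Lambda^{1-\alpha/2}\le m(F_\alpha,\mathcal C_\Lambda,\epsilon)\le \Lambda^{1-\alpha/2}\Big(\frac{2\ln N}{\epsilon}\Big)^{C}.
\]
\end{theorem}

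\noindent
{\bf Remark 3.} The lower bounds are proved for success probability $0.6$, and the upper bounds achieve $0.9$. A bounded number of Gaussian rows gives $\nm{\x}_2$ to any fixed accuracy. Hence Theorems 2 and 3 with $\alpha=1$ apply to $k_2$, a factor $D$ for $F_1$ corresponding to a factor $D^2$ for $k_2$.

\section{Examples}

\subsection{Pairs and Triples}

Take $\alpha=1$. For $d=2$ we have $D_1=\sqrt2$. The non-block sparsity of \cite{l1} gives $k_2$ within any factor larger than $2$ from a bounded number of measurements. If the pairing is unknown, every factor in $(1,2)$ costs $N^{1/2+o(1)}$.

For $d=3$ we have $D_1=\sqrt3$. The function $\frac12\sum_{i<j}(z_i^2+z_j^2)^{1/2}$ lies between $\nm{\z}_2$ and $\sqrt{3/2}\,\nm{\z}_2$, so $D_2^2\le3/2$. The uniform laws on the even and on the odd vectors of $\{0,1\}^3$ agree to order $2$, so $D_2\ge(3+\sqrt3)/(3\sqrt2)$ and $D_2^2>1.24$. Thus $k_2$ costs $O(1)$ measurements for a factor above $3$, $N^{1/2+o(1)}$ for a factor in $(1.5,3)$, and $N^{2/3+o(1)}$ for a factor in $(1,1.24]$.

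\subsection{Unknown Block Length}

The family $\mathcal C_1$ consists of the equal-length partitions of \cite{zy} with $d$ unknown. By Theorem 3, polylogarithmically many rows serve for any value of $d$. For consecutive blocks of unrestricted lengths, $k_2$ costs $\sqrt N$ up to logarithmic factors. So the assumption of equal lengths, which is harmless for a known partition, matters for an unknown one.

\section{Conclusion}

The dimension-free estimation of block sparsity depends on knowing the blocks in advance. We found the price of not knowing them for consecutive blocks, for blocks of fixed size and for arbitrary blocks, in the last case up to constant factors in both $N$ and $\epsilon$.

Our measurements are noiseless and non-adaptive. The lower bounds remain true with independent additive noise, but we have not studied its effect on the estimators, nor the effect of choosing rows adaptively. The factor $N^{o(1)}$ in Theorem 2, its critical accuracies and the power of the logarithm in Theorem 3 are also left open.

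\section*{Appendix\quad Proofs}

We write $F$ for $F_\alpha(\x,\I)$ and $f_B$ for $f(\x_B)$. For a function $g$ on $\R^d$ and $S\subset[d]$, put
\begin{align}
g_S(\z_S)=\sum_{U\subset S}(-1)^{|S\setminus U|}g(\z_U,\mathbf 0). \label{mob}
\end{align}
Then $g=\sum_Sg_S$, and $g_S$ vanishes if one of its arguments is zero. Moreover, $g$ has order $t$ if and only if $g_S=0$ for all $|S|>t$.

\medskip\noindent
{\bf Proof of Lemma 1.} (a) The function $\sum_i|z_i|^\alpha$ gives $D_1\le d^{1-\beta}$. Conversely, an admissible $g$ of order $1$ has $g(\mathbf 0)=0$, so $g(1,\dots,1)\ge d$. Clearly $D_d=1$. By (\ref{mark}), $|f_{[d]}(1,\dots,1)|=\int(1-e^{-s})^d\nu(ds)>0$, and hence $D_{d-1}>1$.

(b) We use the Coppersmith--Rivlin theorem \cite{cr}, as in \cite{bcwz}. It gives absolute constants $a,b$ such that a real polynomial of degree at most $t\le n$ that is bounded by $1$ on $\{0,\dots,n\}$ is bounded by $ae^{bt^2/n}$ on $[0,n]$. We also use Bernstein's inequality $|Q(w)|\le(|w|+|w^2-1|^{1/2})^t\max_{[-1,1]}|Q|$ for complex $w$ and $\deg Q\le t$. The base is at most $1+4\sqrt{|w+1|}$ when $|w+1|\le2$. So if $|Q|\le M$ at the integers of $[n_0,d]$, and $t,n_0,r\le d/2$, then
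\begin{align}
|Q(w)|\le aM\exp\big(2bt^2/d+8t\sqrt{r/d}\big)\qquad\text{for }|w-n_0|\le r. \label{growth}
\end{align}

Suppose that $g$ exists. Its average over the vectors with $n$ ones is a polynomial in $n$ of degree at most $t$ that vanishes at $0$. Dividing by $n$ gives a polynomial $Q$ with
\[
n^{\beta-1}\le Q(n)\le(1+\epsilon)n^{\beta-1},\qquad n=1,\dots,d.
\]
Choose $\ell_0$ such that, for all $\ell\ge\ell_0$,
\begin{align}
\frac1{\Gamma(1-\beta)(\ell+1)(\ell+2)}>2^{-\ell}+3a(2/7)^\ell. \label{l0}
\end{align}

First let $\epsilon\le4^{-\ell_0}$, and put $\ell=\lfloor\min\{\log_4(1/\epsilon),d/16\}\rfloor$. For small $c_1$ the hypothesis gives $\ell\ge\ell_0$ and $t\le Cc_1\sqrt{d\ell}$. Then (\ref{growth}) gives $|Q(w)|\le 2a\,2^\ell$ on the circle $|w-1|=8\ell$. The $\ell$-th forward difference therefore satisfies
\[
|\Delta^\ell Q(1)|=\Big|\frac{\ell!}{2\pi \mathrm{i}}\oint\frac{Q(w)\,dw}{\prod_{j=0}^\ell(w-1-j)}\Big|\le3a(2/7)^\ell .
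\]
The same difference of $n^{\beta-1}$ has modulus $\Gamma(1-\beta)^{-1}\int_0^\infty s^{-\beta}e^{-s}(1-e^{-s})^\ell ds$. Since $s^{-\beta}\ge e^{-s}$, this is at least the left side of (\ref{l0}). But the two differences are within $2^\ell\epsilon\le2^{-\ell}$ of each other, which contradicts (\ref{l0}).

Now let $\epsilon>4^{-\ell_0}$, and put $n_0=\lceil(4a(1+\epsilon))^{1/(1-\beta)}\rceil$. Then $\psi(\epsilon)\le C/n_0$, so $1\le t\le Cc_1\sqrt{d/n_0}$. For small $c_1$, (\ref{growth}) with $M=1/(4a)$ and $r=n_0$ gives $Q(1)<1$, again a contradiction.

(c) The lower bound follows from (b). By \cite{bcwz}, for $0<\eta\le 1/4$ there is a multilinear polynomial $Q$ of degree $O(\sqrt{d\ln(1/\eta)})$ with $Q(\mathbf 0)=0$ and $|Q-1|\le\eta$ on the rest of $\{0,1\}^d$. The function
\[
g(\z)=\int Q(1-e^{-sz_1^2},\dots,1-e^{-sz_d^2})\,\nu(ds)
\]
has order $\deg Q$, since each monomial is integrable. The integrand is the mean of $Q$ at the random vector of marks, so $|g-f|\le\eta f$ by (\ref{mark}). Take $\eta=\epsilon/4$ and rescale. \qed

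\medskip\noindent
{\bf Proof of Lemma 2.} The compact convex set $\{g:f\le g\le Df\}\subset\R^{Z^d}$ misses the subspace of functions of order $t$. So some signed measure $\mu$ annihilates the subspace and is strictly positive on the set. Its minimum there is $\mu_+f-D\mu_-f$. The parts $\mu_\pm$ have equal mass, and we normalize them to obtain $\mu_1$ and $\mu_0$.

For the last claim, suppose that a function $g$ exists for every finite $Z\ni0$. Each condition $g_S(\z_S)=0$ is closed and involves finitely many values of $g$. By compactness of $\prod_{\z\in\R^d}[f(\z),Df(\z)]$, a function $g$ exists on $\R^d$, so $D\ge D_t$. \qed

\medskip\noindent
{\bf Proof of Lemma 3.} Since $1/q-1\ge1$, we have $|1-h(j)|\le E(1/q-1)^J\le\eta^{-2/q}$. For $n\ge1$,
\begin{align*}
1-E\,h(\mathrm{Bin}(n,q))&=(1-q)^nE\sum_{j\le J}(-1)^j\binom nj=(1-q)^nE(-1)^J\binom{n-1}J\\
&=(1-q)^n\eta^2L_{n-1}\big(2\ln(1/\eta)\big),
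\end{align*}
where $L_n$ is the Laguerre polynomial. Now use $|L_n(u)|\le e^{u/2}$ for $u\ge0$ \cite[(7.21.3)]{szego}. \qed

\medskip\noindent
{\bf Proof of Theorem 1, upper bound.} For $\epsilon<N^{-c_0}$, measure every coordinate. Otherwise take $c_0$ so small that, for large $N$, we have $q\le1/2$ and $\rho\eta\ge N^{-\beta/100}$. By homogeneity we may assume $\nm{\x}_2=1$, so that $F\ge1$.

The vector $G^TG\x$ has mean $\x$ and covariance $(I+\x\x^T)/m_1\preceq 2I/m_1$. Hence
\[
\sum_BE\big(\hat e_B-\nm{\x_B}_2^2\big)^2\le\sum_B\Big(\frac{4\nm{\x_B}_2^2}{m_1}+\frac{4|B|}{m_1^2}\Big)\le8N^{-1/2}.
\]
With probability $1-O(N^{-1/10})$, all these errors are at most $N^{-1/5}$ and $\nm{G\x}_2^2\in[1/2,2]$. Fix such $G,G'$. Every large block then has $|\hat e_B^{\,\beta}-f_B|\le\eta f_B$, and every small block has $f_B\le3N^{-\beta/10}$.

Generate $T$ by drawing a set $T'$ at rate $\rho$ and thinning it at rate $q$. Given $T'$ and the marks, the number of marks in $B\cap T$ is binomial. By Lemma 3 and (\ref{mark}), $E\hat f_B$ is within a factor $1\pm\eta$ of $Ef_{B\cap T'}$. Also
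\[
\rho f_B\le Ef_{B\cap T'}\le\rho^\beta f_B .
\]
The first inequality follows from $f_{B\cap T'}\ge f_B\nm{\x_{B\cap T'}}_2^2/\nm{\x_B}_2^2$, and the second is Jensen's.

The $\hat f_B$ are independent. By Lemma 3, (\ref{mark}) and (\ref{par}), they satisfy $|\hat f_B|\le2N^{\beta/40}f_B$. Thus
\[
\mathrm{Var}\Big(\frac1\rho\sum_{B\ \rm small}\hat f_B\Big)\le12\rho^{-2}N^{-\beta/20}F\le 12N^{-3\beta/100}\eta^2F^2.
\]
By Chebyshev's inequality, with probability $1-O(N^{-c_0})$,
\[
F\le\hat F_\alpha\le\frac{1+2\eta}{1-2\eta}\,\rho^{\beta-1}F\le(1+\epsilon)F .
\]
We discard $T$ if $|T|>2q\rho N$, which has probability at most $1/(q\rho N)$. The number of rows is then at most $2m_1+2q\rho N\le CN\psi(\epsilon)/\ln N$.

For $k_\alpha$, estimate $F_1$ and $F_\alpha$ with tolerance $c\epsilon$, using $\nm{G\x}_2^2$ for $F_2$. \qed

\medskip
The lower bounds use three tools. The first is a testing argument. Suppose that under two laws for $(\x,\I)$ we have $\Phi\le v$ and $\Phi>(1+\epsilon)v$ respectively, each with probability $1-o(1)$. An estimator with success probability $0.6$ distinguishes them. Averaging over $A$, there is a fixed matrix for which the two laws of $(A\x,\I)$ satisfy
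\begin{align}
\mathrm{TV}\ge0.2-o(1). \label{test}
\end{align}

The second is a simulation. Suppose that
\begin{align}
\sum_{i\in U}\av_i\av_i^T/s_i\preceq\Sigma. \label{sim}
\end{align}
Then $\sum_{i\in U}x_i\av_i+N(\mathbf 0,\Sigma)$ can be generated from independent observations $y_i\sim N(x_i,1/s_i)$, without knowing the $x_i$. One forms $\sum_iy_i\av_i$ and adds Gaussian noise with the missing covariance. The third tool is the following lemma.

\begin{lemma}
Let $Z$ be finite, and let $\mu_0,\mu_1$ on $Z^d$ agree to order $t$. Draw $\z\sim\mu_\theta$ and observe independent $y_i\sim K_{i,z_i}$. Let $\bar K_i$ be the average of the laws $K_{i,z}$ over $z\in Z$, and suppose that $\chi^2(K_{i,z}\|\bar K_i)\le q_i$ for all $z$. Then the densities $p_\theta$ of $(y_1,\dots,y_d)$ with respect to $\bar K=\bigotimes_i\bar K_i$ satisfy
\[
\nm{p_1-p_0}^2_{L^2(\bar K)}\le4\sum_{|S|>t}\ \prod_{i\in S}q_i.
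\]
If the $q_i$ are drawn without replacement from a population with mean at most $\bar q$, the expectation of the right side is at most $4\sum_{k>t}\binom dk\bar q^{\,k}$.
\end{lemma}

\noindent
{\bf Proof.} Write $dK_{i,z}/d\bar K_i=1+\phi_{i,z}$. Then $p_1-p_0=\sum_S\int\prod_{i\in S}\phi_{i,z_i}(y_i)\,d(\mu_1-\mu_0)(\z)$. The terms are orthogonal because each $\phi_{i,z}$ is centered. Those with $|S|\le t$ vanish, and the others have norm at most $2\prod_{i\in S}\sqrt{q_i}$. The last claim is Maclaurin's inequality. \qed

\medskip\noindent
{\bf Proof of Theorem 1, lower bound.} By monotonicity we may assume $N^{-c_0}\le\epsilon\le N^{c_0}$. Fix $\kappa\in(\beta,1)$, and take $c_0$ small in terms of $\alpha$ and $\kappa$. Put
\[
t=\lceil\log_2N\rceil,\qquad d=\lceil Ct^2/\psi(2\epsilon)\rceil,\qquad p=\lfloor N^\kappa\rfloor .
\]
Then $\psi(2\epsilon)\le t$ and $d\le N^{O(c_0)}$. For $C$ large, Lemmas 1(b) and 2 give laws $\mu_0,\mu_1$ on $\{0,1\}^d$ that agree to order $t$, with $\mu_1f>(1+2\epsilon)\mu_0f$. One of them has no mass at $\mathbf 0$, so $\mu_1f\ge1$. We show that
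\[
m=\lfloor Nt/(10^4d)\rfloor\asymp N\psi(\epsilon)/\ln N
\]
rows do not suffice. Fewer rows can be padded with zeros. In this proof, let $q=m/N$.

\emph{Step 1: the two laws.} Let $R$ contain each index independently with probability $1/2$. With probability $1-o(1)$ we have $|R^c|\ge N/4$; otherwise use any fixed instance. Draw disjoint ordered $d$-tuples $B_1,\dots,B_p$ uniformly from $R^c$. The partition consists of these tuples and one block containing everything else. Under hypothesis $\theta\in\{0,1\}$, let $\x_R$ be standard Gaussian, let the $\x_{B_j}$ be independent with law $\mu_\theta$, and let all other entries be zero. Then
\[
F/p=\mu_\theta f+O_P\big(N^{\beta-\kappa}+dN^{-\kappa/2}\big),\qquad \mu_1f-(1+\tfrac32\epsilon)\mu_0f\ge\frac{\epsilon}{2+4\epsilon}.
\]
For small $c_0$, the values of $F$ under the two laws are therefore separated by a factor $1+\frac32\epsilon$ with probability $1-o(1)$. It remains to contradict (\ref{test}) for a fixed $A$. We may reveal $R$ and the ordered tuples.

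\emph{Step 2: the entries in $R$ mask most columns.} Let $\Sigma=\sum_{i\in R}\av_i\av_i^T$, with pseudoinverse $\Sigma^+$. Call $i\notin R$ \emph{light} if $\av_i$ is in the range of $\Sigma$ and $\bv_i=(\Sigma^+)^{1/2}\av_i$ has norm at most $1$. Otherwise call it \emph{heavy}. Put $w_i=\nm{\bv_i}_2^2$ for light $i$, and $w_i=1$ for heavy $i$. We claim that
\begin{align}
E\sum_{i\notin R}w_i\le2m,\qquad E\sum_{i\ne j\ \rm light}\langle\bv_i,\bv_j\rangle^2\le16m. \label{lev}
\end{align}
The first bound is essentially that of \cite{clmmps}.

Let $\Pi(U)$ be the orthogonal projection onto the row space of the submatrix of $A$ with columns in $U$. Its trace and its squared Frobenius norm are at most $m$. If $\av_i$ is in the range of $\Sigma$, then $\Pi(R\cup\{i\})_{ii}=\nm{\bv_i}_2^2/(1+\nm{\bv_i}_2^2)$. Otherwise this entry is $1$. In both cases $w_i\le2\Pi(R\cup\{i\})_{ii}$.

For light $i\ne j$, let $H$ be the Gram matrix of $\bv_i,\bv_j$. The submatrix of $\Pi(R\cup\{i,j\})$ indexed by $\{i,j\}$ is $I-(I+H)^{-1}$. Its off-diagonal entry is $\langle\bv_i,\bv_j\rangle/\det(I+H)$, and $\det(I+H)\le4$. So $\langle\bv_i,\bv_j\rangle^2\le16\,\Pi(R\cup\{i,j\})_{ij}^2$.

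All subsets $R$ are equally likely. Renaming $R\cup\{i\}$ and $R\cup\{i,j\}$ as $R$ bounds the two expectations by $2E\,\mathrm{tr}\,\Pi(R)$ and $16E\nm{\Pi(R)}_F^2$. This proves (\ref{lev}).

With probability at least $0.97$, the sums in (\ref{lev}) are at most $200m$ and $1600m$, and $|R^c|\ge N/4$. Fix such an $R$. Call a tuple \emph{bad} if the sum of $\langle\bv_i,\bv_j\rangle^2$ over its light pairs $i\ne j$ exceeds $q^2$. By Markov's inequality, a tuple is bad with probability at most $Cd^2m/(Nq)^2=Cd^2/m$. Since $pd^2/m\to0$, with probability $1-o(1)$ no tuple is bad.

\emph{Step 3: one tuple at a time.} Given the tuples, change their laws from $\mu_0$ to $\mu_1$ one by one. Adding an independent vector cannot increase TV. So the TV between the two laws of $A\x$ is at most the sum over the tuples $B$ of the TV between the two laws of
\begin{align}
\sum_{i\in B}x_i\av_i+N(\mathbf 0,\Sigma). \label{one}
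\end{align}
If $B$ is not bad, the Gram matrix of its light vectors $\bv_i$ is $\preceq\mathrm{diag}(w_i+q)$. This gives (\ref{sim}) for its light indices, with $s_i=w_i+q$. Hence (\ref{one}) can be generated from independent $y_i\sim N(x_i,1/s_i)$ for light $i$, together with $y_i=x_i$ for heavy $i$.

For a light index,
\[
\chi^2(K_{i,z}\|\bar K_i)=\int\frac{(K_{i,1}-K_{i,0})^2}{2(K_{i,1}+K_{i,0})}\le\int\big(\sqrt{K_{i,1}}-\sqrt{K_{i,0}}\big)^2=2(1-e^{-s_i/8})\le s_i .
\]
For a heavy index the divergence equals $1$. So Lemma 4 applies with $q_i=w_i+q$ and $\bar q=801q$. Our choice of $m$ gives $e\bar qd/t\le1/4$. The expected contribution of a tuple, on the event that it is not bad, is therefore at most
\[
\Big(\sum_{k>t}\binom dk\bar q^{\,k}\Big)^{1/2}\le\Big(\sum_{k>t}4^{-k}\Big)^{1/2}\le2^{-t}\le\frac1N .
\]
Altogether $\mathrm{TV}\le0.03+o(1)+p/N$, which contradicts (\ref{test}).

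\emph{Step 4: the measure $k_\alpha$.} Let $\gamma=\min\{\alpha,1\}$ and $\gamma'=\max\{\alpha,1\}$. Use the construction for $F_\gamma$, with $\gamma/2<\kappa<\gamma'/2$. Under both laws,
\[
F_{\gamma'}=\nm{\x_R}_2^{\gamma'}+O(pd)=(N/2)^{\gamma'/2}(1+o_P(\epsilon))
\]
if $c_0$ is small. Now $k_\alpha$ is a power of $F_{\gamma'}$ times a power of $F_\gamma$ with exponent greater than $1$. Its values are therefore separated by a factor $1+\epsilon$, and Steps 2 and 3 apply unchanged. \qed

\medskip\noindent
{\bf Proof of Theorem 2, lower bound.} Changing one block at a time would give only the exponent $1-2/t$. We change large batches of blocks instead. This makes the simulated observations more precise, and we compensate by equalizing many moments of the individual coordinates. Let $t\ge2$ and fix an integer $M\ge2$. Constants may depend on $d,\epsilon,M$.

\emph{Step 1: the two laws.} Lemma 2 gives a finite $Z$ and laws $\mu_0,\mu_1$ on $Z^d$ that agree to order $t-1$, with $\mu_1f>(1+\epsilon)\mu_0f$. We make three perturbations, each small enough to preserve this strict inequality.

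First, mix both laws with the uniform law on $Z^d$, giving it a small weight $\delta>0$.

Second, for large $H$ let $\ell_0,\dots,\ell_M$ be the Lagrange basis polynomials for the nodes $0,H,\dots,MH$. For $z\in Z$ we have $\ell_j(z^2)-\ell_j(0)=O(1/H)$. Write $[u]$ for the unit mass at $u$. With $\eta=C/H$,
\[
\omega_z=\big(1-(M+1)\eta\big)\Big([z^2]+[0]-\sum_{j=0}^M\ell_j(z^2)[jH]\Big)+\eta\sum_{j=0}^M[jH]
\]
is a probability measure. Its moments up to order $M$ do not depend on $z$. Replace each coordinate $z_i$ independently by a symmetric variable $X_i$ with $X_i^2\sim\omega_{z_i}$. Then $|X_i|=|z_i|$ except with probability $O(1/H)$, and $|X_i|\le b:=\sqrt{MH}$. So the mean of $f$ changes by $O(H^{\beta-1})$. Fix $H$ large.

Third, add independent $N(0,\sigma^2)$ noise to every coordinate, with $\sigma>0$ small and fixed.

Let $\I$ be a uniformly random partition into ordered $d$-tuples, and fill the tuples independently in this way. By the law of large numbers, the values of $F$ are separated by a factor $1+\epsilon$. Thus (\ref{test}) holds for some $A$. We may assume that its rows are orthonormal, so that $A\x=\sum_iX_i\av_i+N(\mathbf 0,\sigma^2I)$.

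\emph{Step 2: batches.} Put $\lambda=N^{-1/M}$, and call $i$ light if $\nm{\av_i}_2^2\le\lambda$. At most $m/\lambda$ indices are not light. Group the tuples into at most $3/\lambda$ batches, each with at most $\lambda N$ indices. The indices of a batch form a uniformly random set.

We use the matrix Chernoff bound \cite[Theorem 2.2]{tropp}. Let $Y$ be a sum of positive semidefinite $m\times m$ matrices of norm at most $\lambda$, sampled uniformly without replacement. Then $P(\nm Y\ge u)\le m(e\nm{EY}/u)^{u/\lambda}$ for $u\ge\nm{EY}$. Take for $Y$ the sum of $\av_i\av_i^T$ over the light indices of a batch, so that $\nm{EY}\le\lambda$. With probability $1-o(1)$, we get $\nm Y\le\lambda\ln N$ for all batches. Then (\ref{sim}) holds for the light indices of each batch, with $\Sigma=\sigma^2I$ and $s_i=s:=\lambda\ln N/\sigma^2\le1$.

The contribution of a batch to $A\x$, together with the noise, can thus be generated from the observations $y_i=\sqrt s\,X_i+N(0,1)$ for light $i$, and $y_i=z_i$ for the other $i$. For the latter, the divergence in Lemma 4 is at most $|Z|$.

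For a light index, let $\varphi$ be the standard normal density. The symmetry of $X_i$ gives $\bar K_i\ge e^{-b^2/2}\varphi$. Let $\Delta_k$ be the difference between the $k$-th moment of $X_i$ given $z_i=z$ and its average over $z$. Then $\Delta_k=0$ for $k\le M$, and $|\Delta_k|\le2b^k$. The Hermite expansion gives
\[
\chi^2(K_{i,z}\|\bar K_i)\le e^{b^2/2}\int\frac{(K_{i,z}-\bar K_i)^2}{\varphi}=e^{b^2/2}\sum_{k>M}\frac{s^k\Delta_k^2}{k!}\le Cs^M\le\frac{C(\ln N)^M}N .
\]
So Lemma 4 applies with $\bar q\le C\min\{1,m/(\lambda N)\}$.

\emph{Step 3: summation.} The first perturbation ensures $p_0\ge\delta$. Hence the squared Hellinger distance for one tuple is at most $\nm{p_1-p_0}^2/\delta$, whose expectation is at most $C\bar q^{\,t}$. Squared Hellinger distances are subadditive over independent tuples, and the Hellinger distance dominates TV. Changing one batch at a time gives
\[
0.2-o(1)\le\mathrm{TV}\le C\lambda^{-1}(\lambda N\bar q^{\,t})^{1/2}+o(1).
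\]
Therefore $\bar q\ge c(\lambda/N)^{1/t}$, and $m\ge cN^{1-1/t-2/M}$. Since $M$ is arbitrary, the bound follows. \qed

\medskip
The remaining upper bounds use a variant of the dyadic hashing scheme of \cite{cm}.

\begin{lemma}
Let $[N]$ be divided into known intervals $W$, called windows, and let $k\ge1$ and $0<\eta<1/2$. There is a random matrix with at most $k(2\ln N/\eta)^C$ rows with the following property. Suppose that $\z\in\R^N$ and $\tau>0$ satisfy $\sum_W\min\{1,\nm{\z_W}_2^2/\tau^2\}\le k$. Then, with probability at least $1-\eta$, the measurements of $\z$ yield numbers $\hat e_B\ge0$ with
\[
\big|\hat e_B-\nm{\z_B}_2^2\big|\le\eta\big(\nm{\z_W}_2^2+\tau^2\big)\qquad\text{for all windows $W$ and intervals $B\subset W$.}
\]
Neither the matrix nor the estimates depend on $\tau$.
\end{lemma}

\noindent
{\bf Proof.} Call the intersection of a window with a dyadic interval a piece. Each $B$ is a disjoint union of $O(\ln N)$ pieces. It therefore suffices to estimate the pieces with $2\eta'$ in place of $\eta$, where $\eta'=\eta/(C\ln N)$.

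Treat each dyadic level separately. Give each window a random label among $\lceil100k/\eta'\rceil$ values, and each piece a random label among $\lceil100/\eta'\rceil$ values. For each pair of labels, measure the union of the corresponding pieces with $O(\eta'^{-2})$ Gaussian rows. This gives its energy within a factor $1\pm\eta'$ with probability $0.99$.

Fix a piece in $W$. By Markov's inequality, with probability $0.99$ the other windows $W'$ with the same label satisfy $\sum\min\{1,\nm{\z_{W'}}_2^2/\tau^2\}\le\eta'<1$. Their energy is then at most $\eta'\tau^2$. With probability $0.99$, the other pieces of $W$ with the same label have energy at most $\eta'\nm{\z_W}_2^2$. So the required accuracy holds with probability $0.97$. Take medians over $O(\ln(N/\eta))$ repetitions. \qed

\medskip\noindent
{\bf Proof of Theorem 2, upper bound.} Fix $D'<1+\epsilon$ and $g$ of order $t$ with $f\le g\le D'f$. By (\ref{mob}), $|g_S(\z_S)|\le2^tD'f(\z_S)$ and $g_\emptyset=0$. Identify each block with $[d]$ in increasing order.

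\emph{Step 1: rounding.} Fix a small $\gamma>0$ and then a large integer $K$. Let $U$ be uniform on $[0,K)$. Round each nonzero $|x_i|$ up to a number $\bar x_i=e^{\gamma(n_i+U)}$ with $n_i\in\mathbb Z$, and assign $i$ to the layer $\lfloor n_i/K\rfloor$. Let a superscript $(j)$ denote restriction to layer $j$, and put
\[
\Psi=\sum_B\sum_jg\big(\bar\x_B^{(j)}\big)=\sum_Sg_S(\bar\x_S).
\]
The last sum runs over the nonempty sets $S$ of size at most $t$ that lie in one block and one layer. By the splitting property, $\Psi\ge F$.

Let $x^*$ be the largest magnitude in a block. An index $i$ of that block lies in a different layer from $x^*$ with probability at most $\ln(x^*/|x_i|)/(\gamma K)$. Also $|x_i|^\alpha\ln(x^*/|x_i|)\le (x^*)^{\alpha}/\alpha$. Hence the nonnegative quantity $\sum_jf(\x_B^{(j)})-f_B$ has mean at most $df_B/(\alpha\gamma K)$. With probability $0.99$,
\[
F\le\Psi\le D''F,\qquad D''=D'e^{\alpha\gamma}\Big(1+\frac{100d}{\alpha\gamma K}\Big)<1+\epsilon .
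\]
It remains to estimate $\Psi$ within an arbitrarily small multiple of $F$. Below, $\eta$ is a small constant. All other constants may depend on $d,\epsilon,\gamma,K$, but not on $\eta$. Magnitudes within a layer are comparable, so each term of $\Psi$ satisfies $|g_S(\bar\x_S)|\le Cv_S$, where $v_S=\min_{i\in S}|x_i|^\alpha$. The sum of $v_S$ over all nonempty subsets of all blocks is at most $2^dF$.

\emph{Step 2: an ideal estimator.} A bounded number of stable projections \cite{indyk} gives $\tau$ with $\tau^\alpha/(\eta\nm{\x}_\alpha^\alpha)\in[1,2]$ with probability $0.99$. Fix such a $\tau$, and note that $\nm{\x}_\alpha^\alpha\le dF$. Let the $u_i$ be independent and uniform on $(0,1)$. Select $i$ if
\[
u_i\le\pi_i:=\min\{1,(\bar x_i/\tau)^{\alpha/t}\},
\]
where $\bar x_i=0$ if $x_i=0$. Put $\pi_S=\prod_{i\in S}\pi_i$. Let $\hat\Psi$ be the sum of $g_S(\bar\x_S)/\pi_S$ over the terms of $\Psi$ whose indices are all selected.

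Given $U$, this estimator is unbiased. The blocks are independent, and $\pi_S\ge\min\{1,v_S/\tau^\alpha\}$ because $|S|\le t$. Thus
\[
\mathrm{Var}(\hat\Psi\mid U)\le C\sum_Sv_S^2(\pi_S^{-1}-1)\le C\tau^\alpha\sum_Sv_S\le C\eta F^2.
\]

\emph{Step 3: measuring it.} Let $z_i=x_iu_i^{-t/\alpha}$, which is linear in $\x$. Since $2t/\alpha>1$, direct integration and H\"older's inequality give
\[
E\sum_i\min\{1,z_i^2/\tau^2\}\le C\sum_i(|x_i|/\tau)^{\alpha/t}\le C\eta^{-1}N^{1-1/t}.
\]
Apply Lemma 5 to $\z$, with singleton windows and with $k$ equal to $100$ times this bound. Compute $\hat\Psi$ with $\tilde x_i=\hat e_i^{1/2}u_i^{t/\alpha}$ in place of $|x_i|$.

Suppose that the conclusion of Lemma 5 holds. If $i$ is selected in either version, then $\max\{z_i^2,\hat e_i\}\ge e^{-2\gamma}\tau^2$, and so $\tilde x_i=(1+O(\eta))|x_i|$. The two versions therefore treat $i$ identically, unless $|x_i|$ is within a factor $1+C\eta$ of a rounding point. This event depends only on $U$ and has probability $O(\eta)$.

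In either version, a set $S$ contributes only if $u_i\le C\pi_i$ for all $i\in S$, and it then contributes at most $Cv_S/\pi_S$ in modulus. So the difference between the versions is bounded by a variable of mean at most $C\eta\sum_Sv_S\le C\eta F$.

With probability $0.9$ the total error is thus $O(\sqrt\eta)F$. For small $\eta$, a constant multiple of the estimate lies in $[F,(1+\epsilon)F]$. The number of rows is $O(N^{1-1/t}(\ln N)^C)$. \qed

\medskip\noindent
{\bf Proof of Theorem 3.} \emph{Upper bound.} For $1\le2^j\le N$ and $r\in\mathbb Z$, let $W_{j,r}=[r2^j,(r+4)2^j)\cap[N]$. Fixing $j$ and $r\bmod4$ gives a division of $[N]$ into windows, which we call a grid. There are at most $4L$ grids, where $L=1+\log_2N$. Give each window an independent standard exponential variable $\xi_W$. For each grid, apply Lemma 5 to the vector defined by $\z_W=\x_W/\xi_W^{1/\alpha}$.

Let $\I\in\mathcal C_\Lambda$, and scale $\x$ so that $F=1$. A block $B$ with $2^j\le|B|<2^{j+1}$ and first index in $[r2^j,(r+1)2^j)$ is contained in $W(B):=W_{j,r}$. Distinct blocks give distinct pairs $(j,r)$. Consequently
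\[
Y=\max_Bf_B/\xi_{W(B)}\qquad\text{satisfies}\qquad P(Y\le y)=e^{-1/y}.
\]
Call the windows $W(B)$ and their grids \emph{used}. A used window contains a whole block, so no block meets three used windows of the same grid. The splitting property then gives $\sum_Bf_{W(B)}\le8L$.

In a used grid, every block meets at most $\Lambda+2$ windows. The splitting property therefore also gives $\sum_Wf_W\le(\Lambda+2)^{1-\beta}$, where the sum is over all windows of that grid. Moreover $E\min\{1,\nm{\z_W}_2^2\}\le f_W/(1-\beta)$.

Let $\delta=c\epsilon$, $k=CL\Lambda^{1-\beta}/\delta$ and $\eta=(\delta/L)^C$. With probability $1-O(\delta)$, all of the following hold: $Y\ge\delta$; $\nm{\z_{W(B)}}_2^\alpha\le8L/\delta$ for all $B$; and the hypothesis and conclusion of Lemma 5 hold with $\tau=1$ in every used grid. Each $\hat e_B$ then has error at most $\eta((8L/\delta)^{1/\beta}+1)\le\delta^{1+1/\beta}$. So $(\max_B\hat e_B)^\beta$ is within a factor $1\pm\delta$ of $Y$.

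The median of $O(\epsilon^{-2})$ independent copies, multiplied by $\ln2$, is within a factor $1\pm\epsilon/3$ of $F$ with probability $0.9$. Rescaling gives the required estimator.

\emph{Lower bound.} We may assume that $\Lambda$ is large. Choose $K\ge c\Lambda^{1-\beta}$ disjoint intervals of length $\lceil\Lambda^\beta\rceil$ in $[\Lambda]$, and let $S$ be one of them at random. The blocks are the at most two components of $[\Lambda]\setminus S$, and singletons everywhere else. Under the first law, $\x$ is standard Gaussian on $[\Lambda]$ and zero outside. Under the second, $\x_S$ is in addition multiplied by a large constant $\sigma$. With probability $1-o(1)$ we have $F\le4\Lambda^\beta$ and $F>8\Lambda^\beta$, respectively.

Restrict $A$ to its first $\Lambda$ columns and make its rows orthonormal. Given $S$, the two laws of $A\x$ are $N(\mathbf 0,I)$ and $N(\mathbf 0,I+V)$, where $V=(\sigma^2-1)\sum_{i\in S}\av_i\av_i^T$. The Kullback--Leibler divergence of the second from the first is at most $\frac12\mathrm{tr}\,V$, whose mean over $S$ is at most $\sigma^2m/(2K)$. Pinsker's inequality and (\ref{test}) give $m\ge cK$. \qed

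\begin{thebibliography}{99}
\small
\bibitem{andoni} Andoni, A.: High frequency moments via max-stability. In: Proc. ICASSP (2017)
\bibitem{ako} Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: Proc. FOCS (2011)
\bibitem{bky} Braverman, V., Krauthgamer, R., Yang, L.F.: Universal streaming of subset norms. arXiv:1812.00241
\bibitem{bcwz} Buhrman, H., Cleve, R., de Wolf, R., Zalka, C.: Bounds for small-error and zero-error quantum algorithms. In: Proc. FOCS (1999)
\bibitem{clmmps} Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Proc. ITCS (2015)
\bibitem{cr} Coppersmith, D., Rivlin, T.J.: The growth of polynomials bounded at equally spaced points. SIAM J. Math. Anal. 23, 970--983 (1992)
\bibitem{cm} Cormode, G., Muthukrishnan, S.: An improved data stream summary: the count-min sketch and its applications. J. Algorithms 55, 58--75 (2005)
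\bibitem{dm} Doriguello, J.F., Montanaro, A.: Exponential quantum communication reductions from generalizations of the Boolean hidden matching problem. In: Proc. TQC (2020)
\bibitem{em} Eldar, Y.C., Mishali, M.: Robust recovery of signals from a structured union of subspaces. IEEE Trans. Inf. Theory 55, 5302--5316 (2009)
\bibitem{fur} Furuhashi, T., Kuroda, H., Yukawa, M., Zhao, Q., Hontani, H., Yokota, T.: Nonconvex latent optimally partitioned block-sparse recovery via log-sum and minimax concave penalties. arXiv:2603.01304
\bibitem{gbd} Ganguly, S., Bansal, M., Dube, S.: Estimating hybrid frequency moments of data streams. J. Comb. Optim. 23 (2012)
\bibitem{gkkrw} Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. 38, 1695--1708 (2008)
\bibitem{indyk} Indyk, P.: Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM 53, 307--323 (2006)
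\bibitem{jw} Jayram, T.S., Woodruff, D.P.: The data stream space complexity of cascaded norms. In: Proc. FOCS (2009)
\bibitem{kk} Kuroda, H., Kitahara, D.: Block-sparse recovery with optimal block partition. IEEE Trans. Signal Process. 70 (2022)
\bibitem{lw} Li, Y., Woodruff, D.P.: On approximating functions of the singular values in a stream. In: Proc. STOC (2016)
\bibitem{l1} Lopes, M.E.: Estimating unknown sparsity in compressed sensing. In: Proc. ICML (2013)
\bibitem{l2} Lopes, M.E.: Unknown sparsity in compressed sensing: denoising and inference. IEEE Trans. Inf. Theory 62, 5145--5166 (2016)
\bibitem{osw} Orlitsky, A., Suresh, A.T., Wu, Y.: Optimal prediction of the number of unseen species. Proc. Natl. Acad. Sci. USA 113, 13283--13288 (2016)
\bibitem{pw} Pettie, S., Wang, D.: A unified construction of streaming sketches via the L\'evy--Khintchine representation theorem. arXiv:2410.17426
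\bibitem{szego} Szeg\H{o}, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society (1975)
\bibitem{tropp} Tropp, J.A.: Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal. 3, 115--126 (2011)
\bibitem{vv} Valiant, G., Valiant, P.: Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In: Proc. STOC (2011)
\bibitem{vy} Verbin, E., Yu, W.: The streaming complexity of cycle counting, sorting by reversals, and other problems. In: Proc. SODA (2011)
\bibitem{wang} Wang, D.: Harmonic decomposition in data sketches. arXiv:2403.15366
\bibitem{wy} Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 857--883 (2019)
\bibitem{zy} Zhou, Z., Yu, J.: Estimation of block sparsity in compressive sensing. arXiv:1701.01055
\end{thebibliography}

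\end{document}
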